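\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Temporal variations of the fractional stochastic heat equation with a Lipschitz or nondegenerate H\"older coefficient: rates of convergence and a central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic heat equation on the line with a fractional Laplacian of order $\alpha\in(1,2]$, zero initial value and multiplicative space-time white noise. The noise coefficient is either Lipschitz, or H\"older continuous of an arbitrary order $\gamma\in(0,1]$, bounded and bounded away from zero. For every weak solution, the renormalized temporal quadratic variation over $N$ equal steps converges at the rate $N^{-1/2}$ and satisfies a stable central limit theorem with no bias correction. The variations of real order $p\geq3$ converge at the rate $N^{-\gamma(\alpha-1)/\alpha}$, with an extra factor $\log N$ in the Lipschitz case $\gamma=1$. For even $p\geq4$ this power of $N$ is optimal in the worst case over a H\"older ball. We deduce the asymptotic normality of an estimator of the drift parameter.
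\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H15, 60F05, 60G22, 62M05.

\medskip
{\bf Key Words and Phrases:} stochastic heat equation, fractional Laplacian, H\"older coefficient, power variation, stable convergence, parameter estimation.

\section{Introduction}

This paper deals with the equation
\begin{equation}\label{eq}
\frac{\partial u_\theta}{\partial t}(t,x)=-\theta(-\Delta)^{\frac\alpha2}u_\theta(t,x)+\sigma(u_\theta(t,x))\dot W(t,x),\qquad t\geq0,\ x\in\R,
\end{equation}
where $u_\theta(0,\cdot)=0$, $\alpha\in(1,2]$, $\theta>0$ and $W$ is a space-time white noise. The solution is observed at one point $x$ and at the times $t_i=i/N$, $0\leq i\leq N$. Until Section 4 we take $\theta=1$ and write $u=u_1$. With $H=\frac{\alpha-1}{2\alpha}$, the renormalized variation of order $p$ and its limit are
\begin{equation}\label{var}
V_N^{(p)}=N^{pH-1}\sum_{i=1}^N|u(t_i,x)-u(t_{i-1},x)|^p,\qquad
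V^{(p)}=c_\alpha^p\mu_p\int_0^1|\sigma(u(s,x))|^pds.
\end{equation}
Here $c_\alpha^2=\frac{\Gamma(1/\alpha)}{\pi(\alpha-1)}$ and $\mu_p$ is the $p$th absolute moment of $N(0,1)$. We ask how fast $V_N^{(p)}$ converges, and how the speed depends on the regularity of $\sigma$.

For additive noise, central limit theorems are well known, see \cite{Sw}, \cite{BT}. Chong \cite{C1} allowed a random volatility that is essentially $\frac12$-H\"older in time and twice differentiable in space, which excludes $\sigma(u)$. For Lipschitz $\sigma$, the quartic variation for $\alpha=2$ was found by Posp\'\i\v sil and Tribe \cite{PoTr}. Olivera and Tudor \cite{OT}, whose work is our starting point, obtained
$$\E|V_N^{(p)}-V^{(p)}|\leq CN^{-H\frac{2\alpha-1}{2\alpha+1}}$$
for $p=2$, and for $p=1/H$ when this number is an even integer. For $p=2$ and time intervals away from zero, Li, Shu and Yan \cite{LSY} have the exponent $H\frac{\alpha+1}{3\alpha-1}$. Both exponents are smaller than $H\leq\frac14$, and both equal $\frac3{20}$ when $\alpha=2$. Laws of large numbers for real orders $p\geq2$ and a time-fractional equation appear in \cite{LHY}. The closest result on fluctuations is the central limit theorem of Chong \cite{C2}, for the standard Laplacian, a noise with Riesz correlation of order in $(0,1)$ and a four times differentiable $\sigma$. That paper also announces that, for white noise, a bias appears when $p\geq4$ and not when $p=2$.

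We work under one of two assumptions:
\begin{itemize}
\item[(L)] $\sigma$ is globally Lipschitz. In this case we set $\gamma=1$.
\item[(H$_\gamma$)] For some $\gamma\in(0,1]$ and $K\geq1$, we have $K^{-1}\leq\sigma\leq K$ and $|\sigma(v)-\sigma(v')|\leq K|v-v'|^\gamma$.
\end{itemize}
The first is the assumption of \cite{OT} and \cite{LSY}. Under the second, our statements concern any weak solution, and uniqueness is not needed. We prove the following.
\begin{itemize}
\item $V_N^{(2)}-V^{(2)}$ is of order $N^{-1/2}$ in every $L^q(\Omega)$, and $\sqrt N(V_N^{(2)}-V^{(2)})$ converges stably to a centered mixed normal law (Theorem \ref{t1}). This holds for every $\alpha\in(1,2]$ and however small $\gamma$ is, although the natural H\"older exponent of $\sigma(u(\cdot,x))$ is only $\gamma H$.
\item For every real $p\geq3$, the error is at most of order $N^{-2\gamma H}$, times $\log N$ if $\gamma=1$ (Theorem \ref{t2}). This covers $p=1/H$ without any integrality condition. Under (L) the exponent is more than three times that of \cite{OT}.
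\item For even $p\geq4$, the worst error over the class (H$_\gamma$) with $K=2$ is at least $cN^{-2\gamma H}$ (Theorem \ref{t3}). So these variations, unlike the quadratic one, do feel the roughness of $\sigma$.
\end{itemize}

The main task is to show that the conditional expectation of $\sigma^2(u(t,y))$, given the past up to an earlier time, is much more regular in $(t,y)$ than $\sigma^2(u)$ itself. Under (L) we do it by a coupling that translates and dilates the noise. Under (H$_\gamma$) we expand around a Gaussian field to an arbitrary finite order, without differentiating $\sigma$. Such expansions belong to the classical perturbation method, see \cite{SV} and, for SPDEs, \cite{BP}. Here the $j$th term involves $j+1$ space-time points, which may cluster. We bound its singularities by derivatives of log-determinants, so that only logarithms are lost. The same determinant identity is familiar from stochastic regression \cite{LW}.

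Section 2 collects notation and two lemmas. Section 3 contains the expansion and the three theorems, and Section 4 the statistical consequences. The kernel estimates and the proof of the regularity of conditional expectations are in Section 5 (the Appendix).

\section{Preliminaries}

We first make the notion of solution precise. We then compare its increments with those of a fractional Brownian motion, and give a bound for sums of adapted variables.

\subsection{The solution}

Let $G(t,\cdot)$ be the density with Fourier transform $e^{-t|\omega|^\alpha}$, and let $G(t,\cdot)=0$ for $t\leq0$. We write $z=(s,y)$, $z_l=(s_l,y_l)$ and $G_z(s',y')=G(s-s',y-y')$. A (weak) solution consists of a filtered probability space $(\Omega,\F,(\F_t),P)$, an $(\F_t)$-white noise $W$ and a predictable field $u$, bounded in $L^2(\Omega)$ on each $[0,T]\times\R$, such that
$$u(z)=\int_0^\infty\!\!\int G_z\,a\,dW,\qquad a(s,y):=\sigma(u(s,y)).$$
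The integral is that of Walsh \cite{Wa}. Under (L) the solution exists and is unique \cite{DD}, so its law is invariant under space translations. We extend $W$ to negative times by an independent white noise, which we include in $\F_0$.

For random variables, $X=O(r)$ means that $\|X\|_q\leq C_qr$ for every $q\geq2$, where $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. Under (H$_\gamma$), constants depend on $\sigma$ and on the solution only through $\gamma$ and $K$. We constantly use the Burkholder--Davis--Gundy (BDG) inequality in the form $\|\iint X\,dW\|_q^2\leq C_q\iint\|X\|_q^2$. For times in $[0,2]$ we have $u(z)=O(1)$ and
\begin{equation}\label{hol}
u(z)-u(z')=O\big(|s-s'|^H+|y-y'|^{\alpha H}\big),\qquad
a(z)-a(z')=O\big(|s-s'|^{\gamma H}+|y-y'|^{\gamma\alpha H}\big).
\end{equation}
See \cite{DD} under (L). Under (H$_\gamma$) these bounds follow directly from BDG, since $a$ is bounded. We take $u$ continuous.

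\subsection{The increments and the fractional Brownian motion}

Fix $x\in\R$, let $N\geq2$ and $\delta=1/N$, and put
$$g(r,y)=\frac{G(r,y)-G(r-1,y)}{c_\alpha},\qquad
g_i(s,y)=\delta^{-\frac12-\frac1{2\alpha}}g\Big(\frac{t_i-s}\delta,\frac{x-y}{\delta^{1/\alpha}}\Big).$$
In Section 5.1 we check that $\iint g^2=1$ and that, for $0\leq m\leq2$, integers $k\geq0$ and intervals $I$,
\begin{equation}\label{g}
\int_k^{k+1}\!\!\int g^2|y|^m\leq C(1+k)^{-2+\frac{m-1}\alpha},\qquad
\int_k^\infty\!\!\int g^2\leq C(1+k)^{2H-2},\qquad \int_I\int g^2\leq C|I|^{2H}.
\end{equation}
For $p\geq2$ let $\Theta(v)=|v|^p$, $J=\Theta'/p$ and $\varphi=|\sigma|^p$. Define
$$\zeta_i(s)=\int_{-\infty}^s\!\int g_i\,dW,\qquad \xi_i(s)=\int_0^s\!\!\int g_i\,a\,dW,\qquad \eta_i(s)=\int_0^s\!\!\int g_i\,\varphi(u)\,dW.$$
We omit the argument when $s=t_i$. Then $V_N^{(p)}=c_\alpha^p\,\delta\sum_i|\xi_i|^p$. The Gaussian sequence $(\zeta_i)$ is stationary, and $\Var(\zeta_1+\dots+\zeta_k)=k^{2H}$ by scaling. Thus it is a fractional Gaussian noise, with correlation
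$$\rho_H(k)=\tfrac12\big(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H}\big).$$

The first estimate below is a local linearization of the kind proved in \cite{KSXZ}. The second goes one order further.

\begin{lemma}\label{lin}
Assume {\rm(L)} or {\rm(H$_\gamma$)}. For $p\geq2$, $1\leq i\leq N$ and $0\leq s\leq t_i$,
$$\xi_i(s)-a(s,x)\zeta_i(s)=O(\delta^{\gamma H}+i^{H-1}),\qquad |\xi_i|^p-J(\zeta_i)\eta_i=O(\delta^{2\gamma H}+i^{H-1}).$$
\end{lemma}

\pf Split $[0,s]$ into the intervals $I_k=\{s'\in[0,s]:2^k-1\leq(t_i-s')/\delta<2^{k+1}-1\}$, $k\geq0$, and discard the empty ones. Let $\zeta^k,\xi^k,\eta^k$ be the parts of the three integrals coming from $I_k$. Put $b=a(s,x)$, $b_k=a(\inf I_k,x)$, $\pi_k=2^{k(H-1)}$ and $\ell_k=(2^k\delta)^{\gamma H}$. By (\ref{hol}), (\ref{g}), BDG and Taylor's formula, $b_k-b=O(\ell_k)$, $\zeta^k=O(\pi_k)$ and
$$\xi^k-b_k\zeta^k=O(\pi_k\ell_k),\qquad \eta^k-\Theta(b_k)\zeta^k-\Theta'(b_k)(\xi^k-b_k\zeta^k)=O(\pi_k\ell_k^2).$$
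Both estimates remain true with $b$ in place of $b_k$. For the second one, the change equals
$$[\Theta(b_k)-\Theta(b)-\Theta'(b)(b_k-b)]\zeta^k+(\Theta'(b_k)-\Theta'(b))(\xi^k-b_k\zeta^k)=O(\pi_k\ell_k^2).$$
Since $3H<1$, we can sum over $k$. With $\zeta=\zeta_i(s)-\zeta_i(0)$ and $e=\xi_i(s)-b\zeta$, we get $e=O(\delta^{\gamma H})$ and $\eta_i(s)=\Theta(b)\zeta+\Theta'(b)e+O(\delta^{2\gamma H})$. For $s=t_i$ it follows that
$$\Theta(\xi_i)=\Theta(b\zeta)+\Theta'(b\zeta)e+O(\delta^{2\gamma H})=J(\zeta)\big[\Theta(b)\zeta+\Theta'(b)e\big]+O(\delta^{2\gamma H})=J(\zeta)\eta_i+O(\delta^{2\gamma H}).$$
Finally, $\zeta_i(0)=O(i^{H-1})$ by (\ref{g}). \qed

\subsection{Sums of adapted variables}

The next lemma is a variant of the inequality of \cite{PUW} and of the stochastic sewing lemma \cite{Le}. The latter was applied to quadrature errors in \cite{BDG}.

\begin{lemma}\label{sew}
Let $q\geq2$. Let $X_i$ be $\F_{t_i}$-measurable with $\|\E[X_i|\F_{t_{i-k}}]\|_q\leq e_k$ for $0\leq k\leq i$, where $(e_k)$ is nonincreasing. Then
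$$\Big\|\delta\sum_{i=1}^NX_i\Big\|_q\leq C\delta^{1/2}\sum_{k=0}^N\frac{e_k}{\sqrt{1+k}}.$$
If $(X_t)$ is adapted and $L^q$-continuous, and $\|\E[X_t|\F_{t-\tau}]\|_q\leq e(\tau)$ for $0\leq\tau\leq t\leq1$ with $e$ bounded and nonincreasing, then $\|\int_0^1X_tdt\|_q\leq C\int_0^1e(\tau)\tau^{-1/2}d\tau$.
\end{lemma}

\pf Write $\E_j=\E[\cdot|\F_{t_j}]$. Put $n_{-1}(i)=i$ and $n_l(i)=\max\{0,2^l(\lfloor i2^{-l}\rfloor-1)\}$ for $l\geq0$. Then
$$X_i=\E_0X_i+\sum_{0\leq l\leq\lceil\log_2N\rceil}D_{i,l},\qquad D_{i,l}=\E_{n_{l-1}(i)}X_i-\E_{n_l(i)}X_i,$$
and $\|D_{i,l}\|_q\leq2e_{\lfloor2^{l-1}\rfloor}$. For fixed $l$, group the $D_{i,l}$ according to the value of $\lfloor i2^{-l}\rfloor$. The even groups form a martingale difference sequence, and so do the odd ones. Burkholder's inequality gives $\|\sum_iD_{i,l}\|_q\leq C(N2^l)^{1/2}e_{\lfloor2^{l-1}\rfloor}$. We sum over $l$ and use $\|\E_0X_i\|_q\leq e_i$ to get the first claim. The second follows by applying the first to Riemann sums. \qed

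\section{Quadratic and higher order variations with a rough coefficient}

We start with the expansion and with its consequence for time integrals of $\varphi(u)$. The quadratic variation and the higher order variations are treated afterwards.

\subsection{An expansion around a Gaussian field}

In this part we assume (H$_\gamma$) and fix the following data:
\begin{itemize}
\item times $0\leq r<s_0\leq2$ and a deterministic kernel $k_0(s,y)$ that vanishes for $s\geq s_0$ and satisfies $\int_0^{s_0}\!\int k_0^2\leq C$;
\item an $\F_r$-measurable field $(b(y),y\in\R)$ with $K^{-2}\leq b\leq K^2$;
\item a Borel function $F$ of polynomial growth, a bounded Borel function $S$, and $\eps\in(0,\frac12]$.
\end{itemize}
Let $L=\log(1/\eps)$, and let $F_\eps,S_\eps$ be the convolutions of $F,S$ with $N(0,\eps^2)$. Constants may depend on the bounds for $F$ and $S$ and on the order of the expansion, but not on $\eps$.

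Let $\mathcal T_j$ be the set of $(z_1,\dots,z_j)$ with $s_0>s_1>\dots>s_j>r$. The set $\mathcal T_0$ is a single point of mass one. To an element of $\mathcal T_j$ we attach the vector $\kk=(k_0,G_{z_1},\dots,G_{z_j})^T$ and, for $s\geq r$,
$$m(s)=\int_0^s\!\!\int\kk\,a\,dW,\qquad \Sigma_b(s)=\eps^2I+\int_s^\infty\!\!\int\kk\kk^T(s',y)\,b(y)\,dyds'.$$
We write $\Sigma_1$ for the deterministic matrix obtained with $b\equiv1$, so that $K^{-2}\Sigma_1\leq\Sigma_b\leq K^2\Sigma_1$. Let $Y$ be, conditionally on $\F$, a $N(0,\Sigma_b(s))$ vector, and let $\E_Y$ denote integration in $Y$ only. For $v,m\in\R^{j+1}$ set
$$\Xi(v)=F(v_0)\prod_{l=1}^j\big(S(v_l)-b(y_l)\big),\qquad
\Phi_j(s,m)=\Big[\prod_{l=1}^j\tfrac12\big(\kk(z_l)\cdot\nabla_m\big)^2\Big]\E_Y\Xi(m+Y).$$
Finally, define the deterministic weights $w_l=\kk(z_l)^T\Sigma_1(s_l)^{-1}\kk(z_l)$.

\begin{prop}\label{exp}
Assume {\rm(H$_\gamma$)}. For every $j\geq0$ and $r\leq s\leq s_j$,
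\begin{equation}\label{w}
\int_{\mathcal T_j}w_1\cdots w_j\leq CL^j,\qquad |\Phi_j(s,m)|\leq Cw_1\cdots w_j\big(\E_Y\Xi(m+Y)^2\big)^{1/2}.
\end{equation}
Suppose that $S(m_l(s)+Y_l)-b(y_l)=O(\vartheta)$, uniformly over $\mathcal T_n$, $1\leq l\leq n$ and $r\leq s\leq s_n$. Then $X=\int_0^{s_0}\!\int k_0\,a\,dW$ satisfies
\begin{equation}\label{dyson}
\E[F_\eps(X)|\F_r]=\sum_{j=0}^{n-1}\int_{\mathcal T_j}\Phi_j(r,m(r))+O\big(L^n(\vartheta^n+\|\sigma^2-S_\eps\|_\infty)\big).
\end{equation}
\end{prop}

\pf The components of $\kk$ with index at least $l$ vanish at all times $s\geq s_l$. Hence $w_l$ can be computed from the components $0,\dots,l-1$ and from the corresponding block $\Sigma^{(l)}$ of $\Sigma_1$. This block depends only on $z_1,\dots,z_{l-1}$. Jacobi's formula gives, for almost every $s_l$,
$$\int_\R w_l\,dy_l=-\frac d{ds}\log\det\Sigma^{(l)}(s)\Big|_{s=s_l}.$$
Since $\eps^{2l}\leq\det\Sigma^{(l)}\leq C$, the integral of $w_l$ in $z_l$ is at most $CL$, whatever $z_1,\dots,z_{l-1}$ are. Integrating successively in $z_j,\dots,z_1$ gives the first bound in (\ref{w}).

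Let $v_1,\dots,v_d$ be vectors. By Gaussian integration by parts, $\prod_i(v_i\cdot\nabla_m)\E_Y\Xi(m+Y)$ is the $\E_Y$-expectation of $\Xi(m+Y)$ times the Wick product of the variables $v_i^T\Sigma_b(s)^{-1}Y$. This Wick product has $L^2$ norm at most $\sqrt{d!}\prod_i|\Sigma_b(s)^{-1/2}v_i|$. For $s\leq s_l$ we have $\Sigma_b(s)\geq K^{-2}\Sigma_1(s_l)$, so $|\Sigma_b(s)^{-1/2}\kk(z_l)|^2\leq K^2w_l$. This proves the second bound.

The function $\Phi_j$ is smooth in $m$ and in the covariance matrix, with derivatives of polynomial growth in $m$. It satisfies $\partial_s\Phi_j=-\frac12\int b(y)(\kk(s,y)\cdot\nabla)^2\Phi_j\,dy$ for almost every $s$. It\^o's formula on $[r,s_j]$ therefore gives
\begin{align}
\E[\Phi_j(s_j,m(s_j))|\F_r]={}&\Phi_j(r,m(r))\nonumber\\
&+\int_r^{s_j}\!\!\int\E\Big[\big(\sigma^2(u(z))-b(y)\big)\tfrac12(\kk(z)\cdot\nabla)^2\Phi_j(s,m(s))\Big|\F_r\Big]dz.\label{ito}
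\end{align}
Call the integration variable $z_{j+1}$ and replace $\sigma^2$ by $S_\eps$. By the preceding paragraph with $d=2j+2$, the integrand changes by $O(\|\sigma^2-S_\eps\|_\infty w_1\cdots w_{j+1})$.

After this replacement, the expression inside the conditional expectation is exactly $\Phi_{j+1}(s_{j+1},m(s_{j+1}))$. Indeed, at time $s_{j+1}$ the new component of $m$ equals $u(z_{j+1})$, the new component of $Y$ is an independent $N(0,\eps^2)$ variable, and no derivative acts on this component.

We start from $\Phi_0(s_0,m(s_0))=F_\eps(X)$ and apply (\ref{ito}) $n$ times. The remaining term is $\int_{\mathcal T_n}\E[\Phi_n(s_n,m(s_n))|\F_r]$. It is $O(L^n\vartheta^n)$ by (\ref{w}) and H\"older's inequality. \qed

\subsection{Time integrals of the coefficient}

Let $0\leq t\leq1$, $0<h\leq\frac12$, $0\leq h'\leq h$ and $|d|^\alpha\leq h$. Consider the differences
$$D_1=\varphi(u(t+h',y))-\varphi(u(t,y)),\qquad D_2=\varphi(u(t,y+d))+\varphi(u(t,y-d))-2\varphi(u(t,y)).$$
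By (\ref{hol}) they are $O(h^{\gamma H})$. The central estimate of the paper says that conditioning makes them much smaller.

\begin{prop}\label{key}
Assume {\rm(L)} or {\rm(H$_\gamma$)}, and let $p\geq2$. There is $\kappa=\kappa(\alpha,\gamma)\in(0,\frac12)$ such that, for $0\leq\tau\leq t$,
\begin{equation}\label{P}
\E[D_\nu|\F_{t-\tau}]=O\big(h^\kappa\min(1,h/\tau)^{\frac12+\kappa}\big),\qquad\nu=1,2,
\end{equation}
with one possible exception: $\nu=2$, $\alpha=2$ and only {\rm(L)} is assumed. Under {\rm(L)} with $\alpha=2$ we have, for every $d\in\R$,
\begin{equation}\label{P2}
\E[\varphi(u(t,y+d))-\varphi(u(t,y))|\F_{t-\tau}]=O(|d|\tau^{-1/4}).
\end{equation}
\end{prop}

\pf See Sections 5.2 and 5.3. \qed

We now set
$$A(y)=\int_0^1\varphi(u(s,y))ds,\qquad R_N=\delta\sum_{i=1}^N\int_0^1\!\!\int g_i^2\,\varphi(u)\,dyds-A(x).$$

\begin{prop}\label{quad}
Assume {\rm(L)} or {\rm(H$_\gamma$)}, and let $p\geq2$. Uniformly in $v\in[0,1]$ and $y\in\R$,
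\begin{equation}\label{riem}
\delta\sum_{i=1}^N\varphi(u(t_{i-1}+v\delta,y))-A(y)=O(\delta^{\frac12+\kappa}).
\end{equation}
Moreover, $\sqrt N\|R_N\|_q\to0$ for every $q\geq2$. Under {\rm(H$_\gamma$)} we have $R_N=O(\delta^{\frac12+\kappa})$.
\end{prop}

\pf Apply Lemma \ref{sew} to $X_i=\varphi(u(t_{i-1}+v\delta,y))-\varphi(u(t_{i-1},y))$. By (\ref{P}) we may take $e_k=C\delta^\kappa(1+k)^{-\frac12-\kappa}$. So any two of the Riemann sums in (\ref{riem}) differ by $O(\delta^{\frac12+\kappa})$. Their average over $v$ is $A(y)$, which proves (\ref{riem}).

A change of variables gives
$$R_N=\iint g^2(r,y)\Big[\delta\sum_{r<i\leq N}\varphi\big(u(t_i-r\delta,x-\delta^{1/\alpha}y)\big)-A(x)\Big]drdy.$$
The sum in brackets is one of the sums in (\ref{riem}) with at most $r$ terms missing. By (\ref{g}), $\iint rg^2<\infty$. As $g$ is even in $y$, we obtain
\begin{equation}\label{R}
R_N=\frac12\iint g^2(r,y)\big[A(x+\delta^{1/\alpha}y)+A(x-\delta^{1/\alpha}y)-2A(x)\big]drdy+O(\delta^{\frac12+\kappa}).
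\end{equation}
Suppose that (\ref{P}) holds for $\nu=2$. By the second part of Lemma \ref{sew}, the bracket in (\ref{R}) is $O((\delta|y|^\alpha)^{\frac12+\kappa})$; this is trivial when $\delta|y|^\alpha>\frac12$. Since $\iint y^2g^2<\infty$, we get $R_N=O(\delta^{\frac12+\kappa})$.

In the exceptional case, (\ref{P2}) and Lemma \ref{sew} show that $A$ is a Lipschitz map from $\R$ to $L^q(\Omega)$. This space is reflexive, so $A$ is differentiable at almost every point. At such a point $\|A(x+d)+A(x-d)-2A(x)\|_q=o(|d|)$ as $d\to0$. By translation invariance this norm does not depend on $x$. Dominated convergence in (\ref{R}) now gives $\|R_N\|_q=o(\delta^{1/2})$. \qed

\subsection{The renormalized quadratic variation}

Put $\Lambda_\alpha^2=2\sum_{k\in\mathbb Z}\rho_H(k)^2$. Recall that stable convergence means convergence in law jointly with every $\F$-measurable random variable.

\begin{theorem}\label{t1}
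Let $\alpha\in(1,2]$, assume {\rm(L)} or {\rm(H$_\gamma$)} for some $\gamma\in(0,1]$, and let $u$ be any solution. Then, for every $q\geq1$,
\begin{equation}\label{rate2}
\|V_N^{(2)}-V^{(2)}\|_q\leq C_qN^{-1/2}.
\end{equation}
Moreover, with $Z\sim N(0,1)$ independent of $\F$,
\begin{equation}\label{clt}
\sqrt N\big(V_N^{(2)}-V^{(2)}\big)\longrightarrow c_\alpha^2\Lambda_\alpha\Big(\int_0^1\sigma^4(u(s,x))ds\Big)^{1/2}Z
\end{equation}
stably and with convergence of all absolute moments. In particular, the rate in (\ref{rate2}) is exact if $\sigma(0)\neq0$.
\end{theorem}

\pf For predictable fields $X_1,\dots,X_N$ let $M_N[X_i]=2\delta^{1/2}\int_0^1\!\int\sum_ig_iX_i\,dW$. It\^o's formula for $\xi_i^2$ gives, with $p=2$ in the definition of $R_N$,
$$c_\alpha^{-2}\sqrt N\big(V_N^{(2)}-V^{(2)}\big)=M_N[\xi_i(s)a(s,y)]+\sqrt NR_N.$$
The last term tends to zero in every $L^q$ by Proposition \ref{quad}. By BDG and Minkowski's inequality,
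\begin{equation}\label{M}
\|M_N[X_i]\|_q^2\leq C\delta\sum_{j=1}^N\Big[\sum_{i=j}^N\Big(\int_{t_{j-1}}^{t_j}\!\int g_i^2\,\|X_i\|_q^2\Big)^{1/2}\Big]^2.
\end{equation}
By (\ref{g}), the norm of $g_i$ in $L^2([t_{j-1},t_j]\times\R)$ is at most $C(1+i-j)^{-1-\frac1{2\alpha}}$, which is summable in $i$. As $\xi_i(s)a(s,y)=O(1)$, we obtain (\ref{rate2}).

Fix an integer $n\geq1$ and let $b_n(s)=a^2(\lfloor ns\rfloor/n,x)$. By Lemma \ref{lin} and (\ref{hol}),
$$\xi_i(s)a(s,y)-\zeta_i(s)b_n(s)=O\big(n^{-\gamma H}+\delta^{\gamma H}+i^{H-1}+\min(1,|y-x|^{\gamma\alpha H})\big).$$
We insert this bound in (\ref{M}). The contributions of the last three terms vanish as $N\to\infty$; for the last one, rescale $y-x$ and use dominated convergence. Hence
\begin{equation}\label{step}
\limsup_{N\to\infty}\big\|M_N[\xi_i(s)a(s,y)]-M_N[\zeta_i(s)b_n(s)]\big\|_2\leq Cn^{-\gamma H}.
\end{equation}
With $Q_N(t)=M_N[\zeta_i(s)1_{s\leq t}]$ we can write
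$$M_N[\zeta_i(s)b_n(s)]=\sum_{l=0}^{n-1}a^2(l/n,x)\big(Q_N((l+1)/n)-Q_N(l/n)\big).$$
By It\^o's formula, $Q_N(t)$ is the centered version of $\delta^{1/2}\sum_i(\zeta_i(t)^2-\zeta_i(0)^2)$. By (\ref{g}), both $\sum_i\zeta_i(0)^2$ and $\sum_{t_i>t}\zeta_i(t)^2$ are $O(1)$. Thus
$$Q_N(t)=\delta^{1/2}\sum_{t_i\leq t}(\zeta_i^2-1)+O(\delta^{1/2}).$$
Since $\sum\rho_H^2<\infty$, the Breuer--Major theorem \cite{BM} shows that the covariances and the finite-dimensional laws of $Q_N$ converge to those of $\Lambda_\alpha B$, where $B$ is a Brownian motion.

By \cite{PT}, a vector of multiple Wiener integrals with converging covariances and asymptotically Gaussian components is jointly asymptotically Gaussian. Now $Q_N(t)$ belongs to the second chaos, so it is orthogonal to the first. Hence the convergence holds jointly with $W$, and $B$ is independent of $W$. As $Q_N$ is a function of $W$, conditioning on $W$ shows that the convergence is stable, with $B$ independent of $\F$.

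Therefore $M_N[\zeta_i(s)b_n(s)]$ converges stably to $\Lambda_\alpha(\int_0^1b_n^2)^{1/2}Z$. Letting $n\to\infty$ and using (\ref{step}), we get (\ref{clt}). The moments converge by (\ref{rate2}). If $\sigma(0)\neq0$, the integral in (\ref{clt}) is positive by continuity. \qed

\subsection{Higher order variations}

Let $p\geq3$ be real. Put
$$r_N=N^{-2\gamma H}\ \text{ if }\gamma<1,\qquad r_N=N^{-2H}\log N\ \text{ if }\gamma=1.$$
The function $\chi=J'-\mu_p$ is even and has mean zero under $N(0,1)$. Both $\chi$ and $\chi'$ have polynomial growth. We need to know that $\chi(\zeta_i)$ is almost uncorrelated with $\varphi(u)$. The proof applies the one-step Gaussian approximation of \cite{FP} at all dyadic scales.

\begin{lemma}\label{dec}
Assume {\rm(L)} or {\rm(H$_\gamma$)}. Let $1\leq k\leq i\leq N$, $r=t_{i-k}$, $\frac{r+t_i}2\leq s\leq t_i$ and $y\in\R$. Then
$$\E[\chi(\zeta_i)\varphi(u(s,y))|\F_r]=O\big(r_N+\delta^{\gamma H}k^{(\gamma-2)H}+k^{2H-2}\big).$$
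\end{lemma}

\pf Let $z=(s,y)$, $\tau_l=2^{-l}(s-r)$ and $v_l=s-\tau_l$ for $l\geq0$. Put
$$U_l=\int_{v_l}^s\!\int G_z\,dW,\qquad Z_l=\frac{U_l}{\|U_l\|_2},\qquad u^l=\E[u(z)|\F_{v_l}]+a(v_l,y)U_l.$$
Then $\|U_l\|_2=C\tau_l^H$, and $u(z)-u^l=O(\tau_l^{(1+\gamma)H})$ by BDG, (\ref{hol}) and (\ref{G1}). Let $\mathcal G_l$ be generated by $\F_{v_l}$ and $Z_l$. Both $u^l$ and, if $l\geq1$, $u^{l-1}$ are $\mathcal G_l$-measurable.

Write $\zeta_i=\zeta_i(v_l)+c_lZ_l+Z'$, with $Z'$ independent of $\mathcal G_l$. Applying the Cauchy--Schwarz inequality on each $[t_{j-1},t_j]\times\R$ and summing with (\ref{g}), we find $|\Cov(\zeta_i,U_l)|\leq C\delta^H$. Together with the tail bound in (\ref{g}), this yields
$$\varrho_l^2:=\Var\zeta_i(v_l)+c_l^2\leq C\min(1,\delta/\tau_l)^{2H}.$$
Conditioning a function of $\zeta_i$ on $\mathcal G_l$ amounts to applying the Mehler operator with parameter $\varrho_l$. By hypercontractivity \cite{NP}, a function of polynomial growth and Hermite rank at least $d$ is sent to $O(\varrho_l^d)$. Write $\E[\chi(\zeta_i)|\mathcal G_l]=\chi_l(Z_l)$, where the function $\chi_l$ is $\F_{v_l}$-measurable. Since $\chi$ has rank at least $2$ and $\chi'$ is odd,
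\begin{equation}\label{meh}
\chi_l(Z_l)=O(\varrho_l^2),\qquad \chi_l'(Z_l)=c_l\E[\chi'(\zeta_i)|\mathcal G_l]=O(\varrho_l^2).
\end{equation}
For the same reason, $\E[\chi(\zeta_i)|\F_r]=O(k^{2H-2})$. Now $\varphi(u^0)-\varphi(\E[u(z)|\F_r])$ is $\mathcal G_0$-measurable and $O(\tau_0^{\gamma H})$, and $k\delta/2\leq\tau_0\leq k\delta$. Hence
$$\E[\chi(\zeta_i)\varphi(u^0)|\F_r]=O\big(k^{2H-2}+\delta^{\gamma H}k^{(\gamma-2)H}\big).$$

We claim that, for $l\geq1$,
\begin{equation}\label{tel}
\E\big[(\varphi(u^l)-\varphi(u^{l-1}))\chi_l(Z_l)\big|\F_{v_l}\big]=O(\tau_l^{2\gamma H}\varrho_l^2).
\end{equation}
Under (L) this follows from (\ref{meh}), because $\varphi(u^l)-\varphi(u^{l-1})=O(\tau_l^{2H})$. Under (H$_\gamma$), write $(1-\nu)u^{l-1}+\nu u^l=A_\nu+B_\nu Z_l$ for $\nu\in[0,1]$, with $\F_{v_l}$-measurable coefficients. Then $B_\nu/\tau_l^H$ lies between two positive constants, and $A_1-A_0$ and $B_1-B_0$ are $O(\tau_l^{(1+\gamma)H})$. Put $T(v)=(A_1-A_0+(B_1-B_0)v)\chi_l(v)$. Differentiating in $\nu$ and integrating by parts in $Z_l$, we see that the left side of (\ref{tel}) equals
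$$\int_0^1B_\nu^{-1}\,\E\Big[\big(\varphi(A_\nu+B_\nu Z_l)-\varphi(A_\nu)\big)\big(Z_lT(Z_l)-T'(Z_l)\big)\Big|\F_{v_l}\Big]d\nu.$$
This identity holds for smooth $\varphi$, and extends to ours by uniform approximation. By (\ref{meh}) the expression is $O(\tau_l^{-H}\tau_l^{\gamma H}\tau_l^{(1+\gamma)H}\varrho_l^2)$, which proves (\ref{tel}).

Finally, $\varphi(u^l)\to\varphi(u(z))$ in every $L^q$, and $\sum_l\tau_l^{2\gamma H}\min(1,\delta/\tau_l)^{2H}\leq Cr_N$. \qed

\begin{theorem}\label{t2}
Let $\alpha\in(1,2]$, assume {\rm(L)} or {\rm(H$_\gamma$)}, and let $u$ be any solution. For every real $p\geq3$, every $q\geq1$ and every $N\geq2$,
$$\|V_N^{(p)}-V^{(p)}\|_q\leq C\begin{cases}N^{-\gamma\frac{\alpha-1}\alpha}&\text{if }\gamma<1,\\ N^{-\frac{\alpha-1}\alpha}\log N&\text{if }\gamma=1.\end{cases}$$
\end{theorem}

\pf Let $X_i=J(\zeta_i)\eta_i-\mu_p\int_0^1\!\int g_i^2\varphi(u)$. By Lemma \ref{lin} and Proposition \ref{quad},
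$$c_\alpha^{-p}\big(V_N^{(p)}-V^{(p)}\big)=\delta\sum_iX_i+O(\delta^{2\gamma H}+\delta^{1-H}+\delta^{1/2}),$$
and the error term is $O(r_N)$. Let $r=t_{i-k}$ with $1\leq k\leq i$. It\^o's formula gives
$$J(\zeta_i)=\E[J(\zeta_i)|\F_r]+\int_r^{t_i}\!\!\int\E[J'(\zeta_i)|\F_s]\,g_i\,dW.$$
By (\ref{g}), $\eta_i(r)$ and $\int_0^r\!\int g_i^2\varphi(u)$ are $O(k^{H-1})$. The conditional isometry therefore yields
$$\E[X_i|\F_r]=\int_r^{t_i}\!\!\int g_i^2(s,y)\,\E[\chi(\zeta_i)\varphi(u(s,y))|\F_r]\,dyds+O(k^{H-1}).$$
The times $s<(r+t_i)/2$ contribute $O(k^{2H-2})$ by (\ref{g}). For the other times we use Lemma \ref{dec}. Since also $X_i=O(1)$, Lemma \ref{sew} applies with
$$e_k=C\big(r_N+\delta^{\gamma H}(1+k)^{(\gamma-2)H}+(1+k)^{H-1}\big).$$
As $(2-\gamma)H<\frac12$, it gives $\delta\sum_iX_i=O(r_N+\delta^{2H}+\delta^{1/2})=O(r_N)$. \qed

The constant in Theorem \ref{t2} is uniform over the class (H$_\gamma$) with given $K$. We now show that the exponent of this uniform bound cannot be increased.

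\begin{theorem}\label{t3}
Let $\alpha\in(1,2]$, $\gamma\in(0,1]$, and let $p\geq4$ be an even integer. There is $c>0$ such that, for every large $N$, some smooth coefficient $\sigma_N$ satisfying {\rm(H$_\gamma$)} with $K=2$ gives
$$\E\big(V_N^{(p)}-V^{(p)}\big)\leq-cN^{-\gamma\frac{\alpha-1}\alpha}.$$
\end{theorem}

\pf Let $R\geq1$ be a constant, to be chosen at the end. Put
$$\lambda=R\delta^{-H},\qquad\eps=1/\lambda,\qquad f(v)=\eps^\gamma\cos\lambda v,\qquad\sigma_N=\sqrt{1+f}.$$
For large $N$, (H$_\gamma$) holds with $K=2$. Below, the constants in $O(\cdot)$ do not depend on $R$, and $o(\cdot)$ refers to $N\to\infty$ with $R$ fixed.

We use Proposition \ref{exp} with $r=0$, $b=1$ and $S=1+e^{1/2}f$. Then $S_\eps=\sigma_N^2$, and we may take $\vartheta=\eps^\gamma$. Let $P(v)=v^p$, which equals $F_\eps$ for a polynomial $F$ with bounded coefficients. Put $\zeta=\zeta_i-\zeta_i(0)$ and $Z_l=\int_0^\infty\!\int G_{z_l}dW$. With $k_0=g_i$ and $n=3$, formula (\ref{dyson}) gives
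\begin{equation}\label{l1}
\E\xi_i^p=\E P(\zeta)+\frac12\int_0^{t_i}\!\!\int g_i^2(z_1)B(z_1)\,dz_1+o(\eps^{2\gamma}),
\end{equation}
where
\begin{align*}
B(z_1)=\E[P''(\zeta)f(Z_1)]+\frac12\int_0^{s_1}\!\!\int\E\Big[\Big(&g_i^2(z_2)P^{(4)}(\zeta)f(Z_1)+2(g_iG_{z_1})(z_2)P'''(\zeta)f'(Z_1)\\
&+G_{z_1}^2(z_2)P''(\zeta)f''(Z_1)\Big)f(Z_2)\Big]dz_2.
\end{align*}
Next take $k_0=G_{z_1}$, first with $F_\eps=\cos(\lambda\,\cdot)$ and $n=2$, then with $F_\eps=\cos(2\lambda\,\cdot)$ and $n=1$. This gives
\begin{align}
\E f(u(z_1))&=\E f(Z_1)+\frac12\int_0^{s_1}\!\!\int G_{z_1}^2(z_2)\E[f''(Z_1)f(Z_2)]\,dz_2+o(\eps^{2\gamma}),\label{l2}\\
\E f^2(u(z_1))&=\tfrac12\eps^{2\gamma}\big(1+\E\cos2\lambda Z_1\big)+o(\eps^{2\gamma}).\label{l3}
\end{align}

We now compare $B(z_1)$ with (\ref{l2}). If $Q$ is a fixed polynomial and $(\zeta,X)$ is centered Gaussian, then $\E[Q(\zeta)e^{\mathrm i\lambda X}]=e^{-\lambda^2\Var X/2}\,\E Q(\zeta+\mathrm i\lambda\Cov(\zeta,X))$. Since $\Var\zeta\leq1$, it follows that
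\begin{equation}\label{osc}
|\E[Q(\zeta)e^{\mathrm i\lambda X}]|\leq Ce^{-\lambda^2\Var X/4},\qquad|\Cov(Q(\zeta),e^{\mathrm i\lambda X})|\leq C\lambda|\Cov(\zeta,X)|e^{-\lambda^2\Var X/4}.
\end{equation}
We apply this to $X=Z_1$ and $X=Z_1\pm Z_2$. The noise between $s_2$ and $s_1$ gives $\Var(Z_1\pm Z_2)\geq4c(s_1-s_2)^{2H}$ for some $c>0$. Let $\mathcal E=\exp(-c\lambda^2(s_1-s_2)^{2H})$ and $D=s_1-s_2+|y_1-y_2|^\alpha$. The last bound in (\ref{g}) and (\ref{G1}) give
\begin{equation}\label{two}
\int_0^{s_1}\!\!\int g_i^2\,\mathcal E\,dz_2\leq CR^{-2},\qquad\int_0^{s_1}\!\!\int\lambda^2G_{z_1}^2(1+\lambda D^H)^{3/2}\mathcal E\,dz_2\leq C.
\end{equation}
Hence $B$ is bounded. By the Cauchy--Schwarz inequality, its terms containing $P^{(4)}$ and $P'''$ are $O(\eps^{2\gamma}/R)$. For the remaining term we use
\begin{equation}\label{cv}
\lambda|\Cov(\zeta,Z_1-Z_2)|\leq C\lambda D^H(D/\delta)^{H/2}=CR^{-1/2}(\lambda D^H)^{3/2}.
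\end{equation}
For $D\geq\delta$ this follows from $\|Z_1-Z_2\|_2\leq CD^H$. For $D<\delta$, split the scalar product of $g_i$ and $G_{z_1}-G_{z_2}$ at time $s_2-T$, where $T=\sqrt{D\delta}$. On $[s_2-T,s_1]$ the norm of $g_i$ is at most $C(T/\delta)^H$, by (\ref{g}). Before $s_2-T$ the norm of $G_{z_1}-G_{z_2}$ is at most $CD^H(D/T)^H$, by (\ref{G2}) with $\beta=1$. This proves (\ref{cv}).

Suppose that $i>N^{1/4}$ and $s_1\geq t_i/2$. Then $\lambda^2\Var(Z_1+Z_2)\geq\lambda^2\Var Z_1\geq cN^{H/2}$. So the terms with $X=Z_1$ or $X=Z_1+Z_2$, as well as $\E\cos2\lambda Z_1$, are smaller than any power of $\delta$. From (\ref{l2}) and (\ref{osc})--(\ref{cv}) we obtain
$$B(z_1)=\E P''(\zeta)\,\E f(u(z_1))+O(\eps^{2\gamma}R^{-1/2})+o(\eps^{2\gamma}).$$
The $g_i^2$-mass of $\{s_1<t_i/2\}$ is $O(i^{2H-2})$. Up to errors of this order, $\E P(\zeta)=\mu_p$ and $\E P''(\zeta)=p\mu_p$. Also $\sigma_N^p=1+\frac p2f+\frac{p(p-2)}8f^2+O(\eps^{3\gamma})$. Thus (\ref{l1}) and (\ref{l3}) give, for $i>N^{1/4}$,
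$$\E\xi_i^p-\mu_p\int_0^1\!\!\int g_i^2\,\E\sigma_N^p(u)=-\eps^{2\gamma}\Big(\frac{p(p-2)\mu_p}{16}+O(R^{-1/2})+o(1)\Big)+O(i^{2H-2}).$$
We average over $i$. The indices $i\leq N^{1/4}$ and the terms $O(i^{2H-2})$ contribute $O(\delta^{3/4})$. By Proposition \ref{quad}, $R_N=O(\delta^{\frac12+\kappa})$ uniformly in the coefficient. Both errors are $o(\eps^{2\gamma})$, because $\eps^{2\gamma}=R^{-2\gamma}\delta^{2\gamma H}$ and $2\gamma H\leq\frac12$. It remains to fix $R$ large enough. \qed

\begin{remark}
\begin{enumerate}
\item Theorems \ref{t1} and \ref{t2} hold for all $q$. By the Borel--Cantelli lemma, the errors are almost surely $o(N^{-\frac12+\epsilon})$ for $p=2$ and $o(N^{-2\gamma H+\epsilon})$ for $p\geq3$, for every $\epsilon>0$.
\item Since $\frac{2\alpha}{\alpha-1}\geq4$, Theorem \ref{t2} applies to $\sum_i|u(t_i,x)-u(t_{i-1},x)|^{\frac{2\alpha}{\alpha-1}}$ for every $\alpha\in(1,2]$. For $\alpha=2$ and Lipschitz $\sigma$, the rate $N^{-3/20}$ for the quartic variation becomes $N^{-1/2}\log N$.
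\item Theorem \ref{t3} is a worst case statement, as $\sigma_N$ depends on $N$. For $\gamma<1$ it matches Theorem \ref{t2} up to a constant. For $\gamma=1$ we do not know whether the logarithm is needed. The orders $2<p<3$, and non-Lipschitz coefficients that vanish or are unbounded, are not treated here.
\end{enumerate}
\end{remark}

\section{Application to parameter estimation}

We return to (\ref{eq}) with an arbitrary $\theta>0$. We assume (L) or (H$_\gamma$), and $\sigma(0)\neq0$. By scaling, $u_\theta(t,\theta^{1/\alpha}y)$ solves the equation with drift parameter $1$ and coefficient $\theta^{-\frac1{2\alpha}}\sigma$, for another white noise. So the results of Section 3 apply to it. Put
$$T_N=\sum_{i=1}^N\big(u_\theta(t_i,x)-u_\theta(t_{i-1},x)\big)^2,\qquad I_N^{(p)}=\frac1N\sum_{i=1}^N|\sigma(u_\theta(t_i,x))|^p,$$
and
$$\widehat\theta_N=\Big(\frac{N^{-1/\alpha}T_N}{c_\alpha^2I_N^{(2)}}\Big)^{-\alpha},\qquad\widehat\alpha_N=\frac{\log2}{\log(T_{2N}/T_N)}.$$
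The estimator $\widehat\theta_N$ requires $\alpha$ and $\sigma$ to be known. Its consistency under (L) is proved in \cite{OT}, where its limit law is left as a question. The estimator $\widehat\alpha_N$ compares two sampling frequencies, as in \cite{IL}, and uses neither $\theta$ nor $\sigma$.

\begin{prop}
Under these assumptions,
$$\frac{I_N^{(2)}}{\alpha\Lambda_\alpha\widehat\theta_N\big(I_N^{(4)}\big)^{1/2}}\,\sqrt N\big(\widehat\theta_N-\theta\big)\longrightarrow N(0,1)\quad\text{in law},$$
and $\sqrt N(\widehat\alpha_N-\alpha)$ is bounded in probability.
\end{prop}

\pf Let $I^{(p)}=\int_0^1|\sigma(u_\theta(s,x))|^pds$, which is almost surely positive. By (\ref{riem}), $\sqrt N(I_N^{(p)}-I^{(p)})\to0$ in probability for $p=2,4$. Theorem \ref{t1} then gives, stably,
$$\sqrt N\big((\widehat\theta_N/\theta)^{-1/\alpha}-1\big)\longrightarrow\Lambda_\alpha\frac{(I^{(4)})^{1/2}}{I^{(2)}}Z.$$
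The first claim follows by the delta method and stability. The second follows because, by (\ref{rate2}), $\sqrt N(T_{2N}/T_N-2^{1/\alpha})$ is bounded in probability. \qed

\section{Appendix}

Here we prove the kernel estimates used above, and then Proposition \ref{key}.

\subsection{Estimates for the Green kernel}

We have $G(s,y)=s^{-1/\alpha}G(1,s^{-1/\alpha}y)$, and $G(1,\cdot)$ has a finite first moment because $\alpha>1$. The functions $\omega^\nu e^{-|\omega|^\alpha}$, $\nu=0,1,2$, and $|\omega|^\alpha e^{-|\omega|^\alpha}$ are square integrable together with their first derivatives. So $\partial_y^\nu G(1,\cdot)$ and $\partial_sG(1,\cdot)$ belong to $L^2((1+y^2)dy)\subset L^1(\R)$. By scaling, for $0\leq m\leq2$,
\begin{equation}\label{G1}
\int G^2|y|^mdy=Cs^{\frac{m-1}\alpha},\qquad\int(\partial_sG)^2|y|^mdy=Cs^{-2+\frac{m-1}\alpha},\qquad\int|\partial_y^\nu G|dy=Cs^{-\frac\nu\alpha}.
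\end{equation}
These identities imply (\ref{g}); for $r\geq2$ write $c_\alpha g(r,y)=\int_{r-1}^r\partial_sG(s,y)ds$. By Plancherel's identity,
$$\iint\big(G(r,y)-G(r-1,y)\big)^2drdy=\frac1{2\pi}\int\frac{1-e^{-|\omega|^\alpha}}{|\omega|^\alpha}d\omega=c_\alpha^2.$$
In the same way, for $T>0$, $h\geq0$, $d\in\R$ and $\alpha H<\beta\leq1$,
\begin{align}
\int_T^\infty\!\!\int\big(G(s+h,y+d)-G(s,y)\big)^2dyds&\leq C\int e^{-2T|\omega|^\alpha}\frac{h^2|\omega|^{2\alpha}+|\omega d|^{2\beta}}{|\omega|^\alpha}d\omega\nonumber\\
&\leq C\big(h^2T^{2H-2}+|d|^{2\beta}T^{2H-\frac{2\beta}\alpha}\big).\label{G2}
\end{align}

\subsection{Proof of Proposition \ref{key} under (H$_\gamma$)}

{\it Step 1: reduction.} Fix an integer $n\geq6/(\gamma H)$. We will prove
\begin{equation}\label{goal}
\E[D_\nu|\F_{t-\tau}]=O\big(|\log h|^n(h/\tau)^{3/4}\big)\qquad\text{for }h\leq\tau\leq\min(t,h^{1/6}).
\end{equation}
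If $\tau>h^{1/6}$, conditioning first on $\F_{t-h^{1/6}}$ then gives $O(|\log h|^nh^{5/8})$. So the bound $O(|\log h|^n(h/\tau)^{5/8})$ holds whenever $h\leq\tau\leq t$. Take the geometric mean of this bound and of the trivial bound $O(h^{\gamma H})$, with weights $\frac9{10}$ and $\frac1{10}$. This gives (\ref{P}) with $\kappa=\gamma H/20$. For $\tau<h$ the trivial bound is enough.

\smallskip
{\it Step 2: expansion.} Let $r\in[t-\tau,t-\tau/2]$. We apply Proposition \ref{exp} with $k_0=G_{z_0}$, where $z_0$ is any of the points $(t,y)$, $(t+h',y)$, $(t,y\pm d)$, and with
$$F=\varphi,\qquad S=\sigma^2,\qquad\eps=h^{1/\gamma},\qquad b=G(\tau,\cdot)*\sigma^2(u(r,\cdot)).$$
The field $b$ is the same for all these points. By (\ref{hol}), $m_l(s)+Y_l-u(r,y_l)=O(\tau^H)$ and $b(y_l)-\sigma^2(u(r,y_l))=O(\tau^{\gamma H})$. So we may take $\vartheta=\tau^{\gamma H}$, and then $\vartheta^n\leq h$. Also $\|F-F_\eps\|_\infty+\|S-S_\eps\|_\infty\leq Ch$. Hence
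\begin{equation}\label{ex2}
\E[\varphi(u(z_0))|\F_r]=\sum_{j<n}\int_{\mathcal T_j}\Phi_j(r,m(r))+O(h|\log h|^n).
\end{equation}

We describe configurations by their position relative to $z_0$. That is, we write $z_l=z_0-\bar z_l$, where $\bar z_l=(\bar s_l,\bar y_l)$ and $0=\bar s_0<\bar s_1<\dots<\bar s_j$. The vectors $\kk(z_l)$ and the product $w=w_1\cdots w_j$ depend only on the $\bar z_l$, and not on $z_0$ or $r$.

Fix $j$, $r$ and the $\bar z_l$. Define $\Psi(z_0)=\Phi_j(r,m(r))$ if $s_0-\bar s_j>r$, and $\Psi(z_0)=0$ otherwise. By (\ref{w}), $|\Psi|\leq Cw$. In Step 3 we show that, when $\rho:=s_0-\bar s_j-r$ belongs to $(0,2\tau]$,
\begin{equation}\label{der}
\partial_{s_0}\Psi=O(w\rho^{-1}),\qquad\partial_{y_0}^2\Psi=O(w\rho^{-2/\alpha}).
\end{equation}
It follows that $\Psi(t+h',y)-\Psi(t,y)$ and $\Psi(t,y+d)+\Psi(t,y-d)-2\Psi(t,y)$ are both
$$O\Big(w\min\Big(1,\frac h{|t-\bar s_j-r|}\Big)\Big).$$
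Indeed, all these values of $\Psi$ vanish if $t-\bar s_j-r<-h$. If $t-\bar s_j-r>h$ we use (\ref{der}) and $2/\alpha\geq1$. Otherwise we use $|\Psi|\leq Cw$. Since $\F_{t-\tau}\subset\F_r$, (\ref{ex2}) gives
$$\|\E[D_\nu|\F_{t-\tau}]\|_q\leq C\sum_{j<n}\int_{\bar s_j<\tau+h'}w\min\Big(1,\frac h{|t-\bar s_j-r|}\Big)d\bar z_1\cdots d\bar z_j+Ch|\log h|^n.$$
We now average over $r\in[t-\tau,t-\tau/2]$. The average of the minimum is at most $C(h/\tau)^{3/4}$, whatever $\bar s_j$ is. The integral of $w$ is at most $C|\log h|^j$, by (\ref{w}). This proves (\ref{goal}).

\smallskip
{\it Step 3: proof of (\ref{der}).} Let $\mathfrak n(v;m,\Sigma)$ be the $N(m,\Sigma)$ density. Then
$$\Psi=\int\Xi(v)\Big[\prod_{l=1}^j\tfrac12(\kk(z_l)\cdot\nabla_m)^2\Big]\mathfrak n(v;m,\Sigma)\,dv,\qquad m=m(r),\quad\Sigma=\Sigma_b(r).$$
The point $z_0$ enters only through $m$, $\Sigma$ and the numbers $b(y_0-\bar y_l)$ in $\Xi$. These are smooth functions of $z_0$ while $\rho>0$. By (\ref{G1}), for $\nu=1,2$,
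\begin{equation}\label{b}
\|b^{(\nu)}\|_\infty\leq C\tau^{-\nu/\alpha}\leq C\rho^{-\nu/\alpha},
\end{equation}
and the same bound holds for $\partial_{y_0}^\nu\Xi$.

Freeze the deterministic matrix $\Sigma_1(r)$ at the point $z_0$ under consideration, and change coordinates by $\Sigma_1(r)^{-1/2}$. In the new coordinates, $\Sigma$ has its spectrum in $[K^{-2},K^2]$ and $|\kk(z_l)|^2\leq w_l$. For such $\Sigma$, each partial derivative of $\mathfrak n(\cdot\,;m,\Sigma)$ in $(m,\Sigma)$ has bounded $L^1$ norm. By the chain rule it is therefore enough to prove that, for $\nu=1,2$ and every deterministic vector $e$ with $e^T\Sigma_1(r)e=1$,
\begin{align}
|e^T\partial_{y_0}^\nu\Sigma\,e|&\leq C\rho^{-\nu/\alpha},&|e^T\partial_{s_0}\Sigma\,e|&\leq C\rho^{-1},\label{d1}\\
e\cdot\partial_{y_0}^\nu m&=O(\rho^{-\nu/\alpha}),&e\cdot\partial_{s_0}m&=O(\rho^{-1}).\label{d2}
\end{align}

Put $\psi=e\cdot\kk$. Then $\int_r^\infty\!\int\psi^2\leq1$, and
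$$e^T\Sigma e=\eps^2|e|^2+\int_r^\infty\!\!\int\psi^2b,\qquad e\cdot m=\int_0^r\!\!\int\psi\,a\,dW.$$
Moving $z_0$ translates $\psi$. In the first formula we move the $y_0$-derivatives onto $b$, and (\ref{b}) gives the first half of (\ref{d1}). All the points $z_l$ have times at least $r+\rho$. Hence the spatial Fourier transform of $\psi$ satisfies
\begin{equation}\label{flow}
\widehat\psi(s,\omega)=e^{(s-r)|\omega|^\alpha}\widehat\psi(r,\omega)\qquad\text{for }s<r+\rho.
\end{equation}
In particular, $\int\psi^2(s,y)dy$ is nondecreasing on $[r,r+\rho)$. So $0\leq e^T\partial_{s_0}\Sigma\,e=\int\psi^2(r,y)b(y)dy\leq K^2/\rho$, which completes (\ref{d1}).

On $\{s\leq r\}$, the derivatives $\partial_{y_0}$, $\partial_{y_0}^2$ and $\partial_{s_0}$ act on $\psi$ as Fourier multipliers of modulus $|\omega|^c$, with $c=1$, $2$ and $\alpha$ respectively. In each case $2c\geq\alpha$. By (\ref{flow}),
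$$\int_{-\infty}^r\!\int|\omega|^{2c}|\widehat\psi|^2d\omega ds=\int_r^{r+\rho}\!\!\int\frac{|\omega|^{2c}}{e^{2\rho|\omega|^\alpha}-1}|\widehat\psi|^2d\omega ds\leq C\rho^{-2c/\alpha}.$$
Since $a$ is bounded, BDG gives (\ref{d2}). \qed

\subsection{Proof of Proposition \ref{key} under (L)}

Let $\beta=\min(1,\frac{3\alpha-1}4)$ and $\iota=\frac{2\beta}\alpha-2H$. Then $0<\iota<1$, $\beta>\frac12$, and $\beta/\alpha>\frac12$ when $\alpha<2$. We show that, for $0\leq h'\leq\tau\leq t\leq1$, $\tau>0$ and all $d\in\R$,
\begin{equation}\label{coup}
\E[\varphi(u(t+h',y+d))-\varphi(u(t,y))|\F_{t-\tau}]=O\big(\tau^H(|d|\tau^{-1/\alpha}+h'/\tau)^\beta\big).
\end{equation}
This contains (\ref{P2}). A weighted geometric mean of (\ref{coup}) and of the trivial bound $O(h^H)$ gives (\ref{P}) outside the exceptional case.

We may assume $(h',d)\neq(0,0)$. Let $r=t-\tau$ and $\lambda=1+h'/\tau\in[1,2]$. For $0\leq s\leq\tau$ and $v\in\R$ put
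$$U(s,v)=u(r+s,y+v),\qquad\widetilde U(s,v)=u(r+\lambda s,y+d+\lambda^{1/\alpha}v).$$
Let $U_0$ and $\widetilde U_0$ be their conditional expectations given $\F_r$. By the scaling of $G$ and $W$,
$$\widetilde U(s,v)=\widetilde U_0(s,v)+\lambda^H\int_0^s\!\!\int G_{(s,v)}\,\sigma(\widetilde U)\,d\widetilde W,$$
where $\widetilde W$ is a white noise for the filtration $(\F_{r+\lambda s})$. The field $U$ solves the same equation with $U_0$ in place of $\widetilde U_0$, with $\lambda=1$, and with another white noise independent of $\F_r$. Let $U'$ solve the equation of $U$ with the noise $\widetilde W$. By Picard iteration, $U$ and $U'$ have the same conditional law given $\F_r$. Since $\varphi$ is locally Lipschitz with a constant of polynomial growth, it is enough to estimate $\widetilde U(\tau,0)-U'(\tau,0)$.

Define the weight $\varpi(v)=\big(|d|+(\lambda-1)(\tau^{1/\alpha}+|v|)\big)^{2\beta}$. By BDG and (\ref{G2}),
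$$\|\widetilde U_0(s,v)-U_0(s,v)\|_q^2\leq C(\lambda-1)^2s^{2H}+C\big(|d|+(\lambda-1)|v|\big)^{2\beta}s^{-\iota}\leq C\varpi(v)s^{-\iota}.$$
Replacing the factor $\lambda^H$ by $1$ also costs at most $C(\lambda-1)^2s^{2H}$ in squared norm. We have $\varpi(v')\leq\varpi(v)(1+\tau^{-1/\alpha}|v-v'|)^2$, so (\ref{G1}) gives
$$\int G^2(s,v-v')\varpi(v')dv'\leq Cs^{-1/\alpha}\varpi(v)\qquad\text{for }s\leq\tau.$$
By BDG and (L), the bounded function $E(s)=\sup_v\|\widetilde U(s,v)-U'(s,v)\|_q^2/\varpi(v)$ therefore satisfies
$$E(s)\leq Cs^{-\iota}+C\int_0^s(s-s')^{-1/\alpha}E(s')ds'.$$
Both $\iota$ and $1/\alpha$ are less than $1$, so iterating this inequality yields $E(s)\leq Cs^{-\iota}$. Taking $(s,v)=(\tau,0)$ gives (\ref{coup}). \qed

\end{document}
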